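# A Greediness Hierarchy Theorem Against All Faster Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Top-$k$ algorithm of Blanc, Lange, Pabbaraju, Sullivan, Tan, and Tiwari learns a depth-$h$ decision tree by trying the $k$ highest-scoring splits at every node. It is slower than CART by a factor of about $k^h$. Their *greediness hierarchy theorem* gives distributions on which Top-$K$ has accuracy $1-\varepsilon$ while Top-$(K-1)$ has accuracy $\frac12+\varepsilon$.

We show that Top-$(K-1)$ can be replaced by any learner that is exponentially faster than Top-$K$. For every $K\ge2$ we construct distributions that Top-$K$ learns to accuracy $1-\varepsilon$ in time $K^{h+o(h)}$. Under the randomized Strong Exponential Time Hypothesis, no algorithm running in time $(K-\delta)^h$ reaches accuracy $\frac12+\varepsilon$ on all of them. This holds even if it may output any predictor that reads $2^{h^{0.99}}$ features per example, such as a large ensemble of deep trees. For statistical query learners we obtain the same base $K$ unconditionally, with no restriction on the predictor. We also show that deciding whether the $K$-th choice helps is essentially as expensive as using it.

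## 1 Introduction

Decision tree learners trade time for accuracy. Greedy methods such as ID3, C4.5, and CART commit to one split per node and are fast. Exact methods search all splits and take time $d^{\Theta(h)}$ in the worst case for $d$ features and depth $h$.

Blanc, Lange, Pabbaraju, Sullivan, Tan, and Tiwari [BLP+23] connected the two with Top-$k$, which recurses on the $k$ best-scoring features and keeps the most accurate result. They bounded its running time on $n$ examples by $O((2k)^h nd)$. They also proved that for $k<K$, Top-$K$ can have accuracy $1-\varepsilon$ where Top-$k$ has accuracy $\frac12+\varepsilon$, even if Top-$k$ receives $K-k-1$ extra levels.

That theorem compares the algorithm only with itself. The time spent on an extra choice could instead go to a better scoring function, to lookahead, to stronger pruning, or to many rounds of boosting. Any of these might recover the same accuracy more cheaply. Indeed, the distribution that proves the theorem has only $h+K-1$ features, and a lookup table learns it in time $2^h\operatorname{poly}(h)$ for every fixed $K$ and $\varepsilon$. We therefore ask:

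> *Can some other algorithm deliver the accuracy of Top-$K$ without paying the factor $K^h$?*

We show that in the worst case the answer is no, for every $K$.

### 1.1 Our contributions

Throughout, $K\ge2$ is a constant, asymptotics are for $h\to\infty$, and accuracy means test accuracy unless we say otherwise. Top-$K$ may use entropy, Gini, or any other *regular* impurity function (Definition 3.1), and may break ties arbitrarily.

#### 1.1.1 A hierarchy theorem against all faster algorithms

A *$t$-query predictor* is a program that classifies an example after adaptively reading at most $t$ of its features. A tree of depth $t$ is one. So is any ensemble of trees whose depths sum to $t$, however their outputs are combined. A learner *runs in time $T$* if, given $h$ and access to random examples, it halts in time $T$ and outputs a predictor that can be evaluated in time $T$. We write SETH for the randomized Strong Exponential Time Hypothesis, stated in Section 5.2.

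**Theorem 1 (Computational greediness hierarchy).** *Fix $K\ge2$, $\varepsilon\in(0,\frac14)$, and $\delta\in(0,1)$. For every large $h$ there are a sample size $n=2^{O(h/\log h)}$ and a family of distributions over $d=2^{O(h/\log h)}$ binary features with the following properties.*

1. *On every member, Top-$K$ with depth budget $h$ and $n$ examples runs in time $K^{h+o(h)}$. With probability at least $1-2^{-h}$, its accuracy is at least $1-\varepsilon$.*
2. *Assume SETH. Let $A$ be any randomized learner that runs in time $O((K-\delta)^h)$ and outputs a $2^{h^{0.99}}$-query predictor. For infinitely many $h$ there is a member on which, with probability at least $1-\varepsilon$, the accuracy of $A$ is at most $\frac12+\varepsilon$.*

The base $K$ in part 2 is optimal by part 1. Factors polynomial in $n$ and $d$ are absorbed into $\delta$, so part 2 applies to each of the following when trained on $2^{o(h)}$ examples:

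- Top-$(K-1)$ with **any** polynomial-time scoring function, whether or not it is impurity-based;
- Top-$k$ with depth budget $ch$, whenever $k^c<K$;
- random forests and boosted ensembles of up to $2^{h^{0.9}}$ trees grown by Top-$(K-1)$.

It also shows that caching and branch-and-bound, which the implementation in [BLP+23] uses, cannot bring the worst-case base below $K$.

#### 1.1.2 An unconditional hierarchy theorem

Theorem 1 needs a complexity assumption. Its distributions have accurate trees of size $2^{o(h)}$, which could be found in time $2^{o(h)}$ if $\mathsf{NP}\subseteq\mathsf{BPP}$. For learners that see the data only through averages, we can drop both the assumption and the restriction on the predictor. We use the statistical query model in which an average as precise as one over $M$ examples costs $M$ (Section 5.1).

**Theorem 2 (Statistical query greediness hierarchy).** *Fix $K\ge2$ and $\varepsilon\in(0,\frac14)$. For every large $h$ there are a sample size $n=2^{O(\sqrt h)}$ and a family of distributions over $2^{O(\sqrt h)}$ binary features with the following properties.*

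1. *On every member, Top-$K$ with depth budget $h$ and $n$ examples runs in time $K^{h+O(\sqrt h)}$. With probability at least $1-2^{-h}$, its accuracy is at least $1-\varepsilon$.*
2. *For every statistical query learner of total cost at most $K^{h-4\sqrt h}$, there are a member and a valid oracle for which, with probability at least $1-\varepsilon$, the learner's accuracy is at most $\frac12+\varepsilon$.*

#### 1.1.3 The cost of choosing $k$

Blanc et al. ask whether a good value of $k$ can be selected automatically. In the worst case, selection is no cheaper than trial. Let $\mathrm{acc}_k$ be the expected accuracy of Top-$k$ with depth budget $h$, where $n$ and $d$ are as in Theorem 1.

**Theorem 3 (Hardness of choosing $k$).** *Assume SETH, and fix $K,\varepsilon,\delta$ as in Theorem 1. No algorithm with access to random examples and running time $O((K-\delta)^h)$ distinguishes the following cases with probability $\frac23$:*

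- *$\mathrm{acc}_K\ge1-\varepsilon$ and $\mathrm{acc}_{K-1}\le\frac12+\varepsilon$;*
- *every tree of depth $h$ has accuracy at most $\frac12+\varepsilon$.*

All three theorems rest on one construction. A small admixture of specially designed examples can program Top-$K$, so that it spends all but $o(h)$ of its levels on an exhaustive search of our choosing.

Our results are asymptotic in $h$, and our features are not uniformly distributed. The separation of Top-$K$ from Top-$k$ in [BLP+23] has neither restriction.

## 2 Related work

**Separations between tree learners.** Lower bounds for greedy heuristics are known for monotone targets [BLT20] and in the smoothed setting [BLQT21a]. Searching over several influential variables appears in [BLQT21b]. Since [BLP+23], other methods between greedy and exact search have been studied, including dynamic programming over proposed splits [KAP23] and lookahead [BMRS25, WMB+26]. The last two papers prove separations from greedy trees in the style of [BLP+23]. In each of these separations the losing algorithm is a specified heuristic. To our knowledge, no earlier result shows that the running time of such an intermediate method is necessary for its accuracy.

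**Hardness of learning decision trees.** Superpolynomial lower bounds for proper learning have been derived from set cover [ABF+08, KST23] and from the nearest codeword problem [KST24]. Vardi [Var26] obtains improper hardness from lattice assumptions. These results concern the class of all small trees. They do not identify the base of the exponent, and their instances are not designed to be solved by Top-$K$. We need both, since a constant-factor loss in the exponent would erase the difference between $K$ and $K-1$.

**Techniques we build on.** The counting argument for Theorem 2 is the classical one for parities [Kea98, BFJ+94], in the oracle model of [FGR+17]. The polynomials in Section 5.2 come from the Aaronson–Wigderson protocol for set disjointness [AW09]. Its use in SETH reductions is due to Abboud, Rubinstein, and Williams [ARW17], and the many-party form to Karthik, Laekhanukit, and Manurangsi [KLM19]. Hiding the label so that only a witness recovers it follows Hirahara's use of secret sharing [Hir22], and our table indexed by random names resembles a gate of Yao's garbled circuits. That one feature can expose the next to a greedy learner is familiar from staircase functions [ABB+21].

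Our additions are the steering construction of Section 4, which loses nothing in the base, and a combination of these tools that withstands $2^{h^{0.99}}$ adaptive queries.

## 3 The Top-$k$ algorithm

### 3.1 Background: impurity-based scores

An *impurity function* is a concave $G:[0,1]\to[0,1]$, symmetric about $\frac12$, with $G(0)=0$ and $G(\frac12)=1$. On a sample or distribution of pairs $(x,y)\in\{0,1\}^d\times\{0,1\}$, feature $i$ has score
$$\mathcal H(i)=G(\mathbb E[y])-\mathbb E\big[G(\mathbb E[y\mid x_i])\big].$$

Top-$k$ returns the best constant if its depth budget is zero or its sample is pure. Otherwise it takes the $k$ features of highest score as candidates, and recurses on both sides of each with one less level. It returns the resulting tree of highest training accuracy.

**Definition 3.1 (Regular impurity function).** $G$ is *regular* if it is continuous on $[0,1]$, twice continuously differentiable near $\frac12$, and satisfies $G''(\frac12)<0$.

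Binary entropy, the Gini index $4q(1-q)$, and $2\sqrt{q(1-q)}$ are all regular. Near balanced labels, every regular score is comparable to
$$\nu_i=\operatorname{Var}(\mathbb E[y\mid x_i])=\frac{\operatorname{Cov}(x_i,y)^2}{\operatorname{Var}(x_i)},$$
where $\nu_i=0$ if $x_i$ is constant.

**Fact 3.2.** *For regular $G$ there are constants $\rho,C>0$ such that $\nu_i/C\le\mathcal H(i)\le C\nu_i$ whenever $|\mathbb E[y]-\frac12|\le\rho$. Moreover, $\nu_i$ is an $O(1)$-Lipschitz function of the four probabilities in the joint law of $(x_i,y)$.*

The proof is in Appendix A.

### 3.2 Basic properties

**Running time.** The factor $2^h$ in the bound of [BLP+23] can be removed, because the two sides of a split partition the sample.

**Claim 3.3.** *Top-$k$ runs in time $O(h\,k^h nd)$.*

*Proof.* Each example takes part in at most $k^j$ calls at recursion depth $j$. A call on $n'\ge1$ examples spends $O(n'd)$ time scoring, selecting, and splitting. This also pays for its empty subcalls. Summing over $j\le h$ gives the bound. ∎

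**The search space.** The search space of Top-$k$ consists of the trees within the depth budget in which every internal node queries one of that node's $k$ candidates. Top-$k$ maximizes training accuracy over this space [BLP+23, Section 3.2].

## 4 Programming Top-$K$

We first describe the search problems that Top-$K$ will be made to solve.

**Definition 4.1 (Lock).** Let $r,b,\ell\ge1$. Consider a distribution $\mathcal P$ over pairs $(z,y)\in\{0,1\}^m\times\{0,1\}$, together with disjoint sets $Z_{i,\tau}\subseteq[m]$ of size $\ell$, for $i\in[r]$ and $\tau\in[K]^b$. A *key* is a tuple $\sigma=(\sigma_1,\dots,\sigma_r)\in([K]^b)^r$. Write $Z_\sigma=\bigcup_iZ_{i,\sigma_i}$, and let $z_\sigma$ be the restriction of $z$ to $Z_\sigma$.

We call $\mathcal P$ a *lock* if, for every key $\sigma$:

- $z_\sigma$ is uniform;
- given any value of $z_\sigma$, the label $y$ is uniform, and so is each individual bit $z_j$ with $j\notin Z_\sigma$.

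The key $\sigma$ *opens* $\mathcal P$ if, given any value of $z_\sigma$, there is a $j$ for which $y\oplus z_j$ is constant.

**Intuition for the construction.** We lay out the $K^{rb}$ keys as walks in a graph whose edges are features. For each vertex we add a few *signpost* examples. In them, all incoming edges equal a bit $\alpha$, all outgoing edges equal a bit $\beta$, and the label is $\alpha\oplus\beta$. The outgoing edges are uninformative until some incoming edge is queried. Once one of them is queried, the others become uninformative again. The candidate list therefore moves along the graph.

Two details matter for the exact base. First, most edges equal $0$ on almost all examples, so querying them does not halve the sample. Otherwise Top-$K$ would need about $2^h$ examples, and its running time would exceed our lower bound. Second, every vertex has exactly $K$ outgoing edges. This leaves no spare candidate through which Top-$K$ could leave the graph and memorize its small sample.

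**Description of the graph.** Suppose $h\ge r(b+\ell+1)+2$. Each edge is either a *switch* or a *data edge* carrying one bit. A *bundle* is a set of $K$ parallel data edges carrying the same bit.

- For $i\in[r]$, stage $i$ begins with a complete $K$-ary tree of switches of depth $b$.
- From leaf $\tau$ of that tree runs a path of $\ell$ bundles, carrying the bits $z_j$ for $j\in Z_{i,\tau}$.
- From the last vertex of each such path, $K$ parallel switches lead to the root of stage $i+1$. For $i=r$ they lead to one common extra vertex.
- A bundle carrying a new bit $w$, the *mask*, joins that extra vertex to the *end* vertex.
- Before stage 1 we put a possibly empty path, each step of which is $K$ parallel switches. Its length is chosen so that every walk from the *start* vertex to the end has $h-1$ edges.

Every vertex except the end has $K$ outgoing edges. We will also use the following property.

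> $(*)$ At each vertex, the incoming edges are either all switches or a single bundle. The same holds for the outgoing edges.

There is one feature for each edge, and one for each bit $z_j$ that no edge carries. We call the features other than switches *data features*. The number $d$ of features satisfies $h\le d=O(h+m)$. Let $\mathrm{enc}(z,w)\in\{0,1\}^d$ set each switch to $0$ and each data feature to its bit.

**Description of $\mathcal D(\mathcal P)$.** Let $\mu=d^{-3}$. Let $\eta\le d^{-2}$ be $\mu$ times the number of vertices other than the end. The distribution $\mathcal D(\mathcal P)$ is a mixture of the following components.

- **The main component**, with weight $1-\eta$. Draw $(z,y)\sim\mathcal P$ and an independent uniform $w$. Output $\mathrm{enc}(z,w)$ with label $y\oplus w$.
- **A signpost for each vertex $v$ other than the end**, with weight $\mu$. Draw $z,w,\alpha,\beta$ independently and uniformly, except that $\alpha=0$ if $v$ is the start. In $\mathrm{enc}(z,w)$, overwrite the edges entering $v$ by $\alpha$ and those leaving $v$ by $\beta$. The label is $\alpha\oplus\beta$.

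The signposts depend only on the graph, so they reveal nothing about which key opens the lock.

A tree node is a sequence of queried features with their answers. It is *on route* if its features form a walk from the start and all its switches are answered $0$.

**Lemma 4.2 (Scores follow the graph).** *Let $\mathcal P$ be a lock and let $h$ be large. Every on-route node has probability at least $2^{-r\ell-2}$ under $\mathcal D(\mathcal P)$. Conditioned on the node, the main component has weight at least $1-\eta$. If the node's walk stops at a vertex $v$ other than the end, then under this conditioning:*

1. *the mean label is within $h\mu$ of $\frac12$;*
2. *$\nu_i\ge\mu^2/64$ for each of the $K$ edges leaving $v$;*
3. *$\nu_i\le4\mu^2/d$ for every other feature.*

**Lemma 4.3 (Top-$K$ succeeds).** *Suppose some key opens the lock $\mathcal P$. Run Top-$K$ with depth budget $h$ on $n\ge4^{r\ell}d^{16}$ examples from $\mathcal D(\mathcal P)$. For large $h$, with probability at least $1-2^{-h}$, its accuracy is $1-o(1)$. The $o(1)$ term is uniform over all such locks.*

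Both lemmas are proved in Appendix B.

## 5 Lower bounds on the price of choices

It remains to build locks with $r\ell=o(h)$ and $m=2^{o(h)}$ that cannot be opened much faster than by trying every key. We begin with the simpler one.

### 5.1 Proof of Theorem 2

A statistical query consists of a function $\phi$ from labeled examples to $[0,1]$ and an integer *cost* $M\ge1$. If $\phi$ has mean $a$, a valid oracle may return any number within
$$\max\Big\{1/M,\ \sqrt{a(1-a)/M}\Big\}$$
of $a$. This is the oracle $\mathrm{VSTAT}(M)$ of [FGR+17]. The learner may be adaptive, randomized, and computationally unbounded.

**Description of the lock.** Take $\ell=1$, $r=\lfloor\sqrt h\rfloor$, and $b=\lfloor(h-2)/r\rfloor-2$. The string $z$ is uniform, and consists of a bit $z_0$ and one bit $z_{i,\tau}$ for each pair $(i,\tau)$. For a key $\sigma$, the distribution $\mathcal P_\sigma$ has label
$$y=z_0\oplus z_{1,\sigma_1}\oplus\cdots\oplus z_{r,\sigma_r}.$$
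The bit $z_0$ makes this a lock, and $\sigma$ opens it. Our family is $\{\mathcal D(\mathcal P_\sigma)\}_\sigma$.

**Lemma 5.1 (Statistical query learners fail).** *For large $h$ there are valid oracles for the distributions $\mathcal D(\mathcal P_\sigma)$ with the following property. For a uniformly random key $\sigma$, a learner of total cost $B$ exceeds accuracy $\frac12+\varepsilon$ with probability at most $(2B+\varepsilon^{-2})/K^{rb}$.*

The proof is in Appendix C.1. Here $d$ and $n=4^rd^{16}$ are $2^{O(\sqrt h)}$, so Lemma 4.3 and Claim 3.3 give part 1 of Theorem 2. Since $rb\ge h-3\sqrt h-2$, the bound of Lemma 5.1 is $o(1)$ for $B=K^{h-4\sqrt h}$. Averaging over $\sigma$ gives part 2. ∎

Taking $b=\lceil\log_2h\rceil$ and $r=\lfloor(h-2)/(b+2)\rfloor$ instead gives a lower bound of $K^{h-O(h/\log h)}$ with only $\operatorname{poly}(h)$ features.

### 5.2 Proofs of Theorems 1 and 3

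We use the following hypothesis and lemma.

- **SETH** [IP01], randomized form. For every $\gamma>0$ there is a $\kappa$ such that no bounded-error randomized algorithm decides $\kappa$-SAT on $N$ variables in time $O(2^{(1-\gamma)N})$.
- **Sparsification** [IPZ01]. For all $\kappa$ and $\gamma>0$ there is a $c$ such that any $\kappa$-CNF on $N$ variables can be rewritten, in time $2^{\gamma N}\operatorname{poly}(N)$, as a disjunction of at most $2^{\gamma N}$ $\kappa$-CNFs on the same variables, each with at most $cN$ clauses.

Keys will now be truth assignments. Each example contains a randomized test of whether a key is satisfying, and a passing key finds the label in a table. The randomness of the test must stay hidden. Otherwise a predictor could choose a different false key for every example.

**Parameters.** Let $L=\lceil\log_2h\rceil$ and
$$r=L,\qquad J=L^4,\qquad g=\lceil h/L^3\rceil,\qquad t=\lfloor2^{h^{0.99}}\rfloor,\qquad\lambda=\lceil3h^{0.99}\rceil.$$
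Let $p$ be a prime with $Jg<p\le2Jg$. Let $\mathbb F$ be the smallest extension of $\mathbb F_p$ with at least $2^\lambda$ elements. Set
$$\Lambda=2\lambda+J\lceil\log_2|\mathbb F|\rceil,\qquad\ell=2\Lambda,\qquad b=\lfloor(h-2)/r\rfloor-\ell-1.$$
Then $r\ell=O(h^{0.99}L^5)$ and $rb=(1-o(1))h$.

**From assignments to polynomials.** Let $\psi$ be a CNF with $Jg$ clauses, arranged in $J$ rows and $g$ columns. Its variables form $r$ blocks of $\lfloor b\log_2K\rfloor$ variables each. Fix a surjection from $[K]^b$ onto the assignments to a block, so that each key specifies a full assignment.

For $i\in[r]$, $\tau\in[K]^b$, and $j\in[J]$, let $A_{i,\tau,j}\in\mathbb F_p[X]$ be the polynomial of degree less than $g$ such that, for $c\in[g]$,
$$A_{i,\tau,j}(c)=\begin{cases}0&\text{if assigning $\tau$ to block $i$ makes a literal of clause $(j,c)$ true,}\\1&\text{otherwise.}\end{cases}$$
For a key $\sigma$, let
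$$\Phi_\sigma=\sum_{j=1}^J\prod_{i=1}^rA_{i,\sigma_i,j}.$$
The value $\Phi_\sigma(c)$ counts the clauses in column $c$ that $\sigma$ violates, and this count is less than $p$.

Call $\Phi\in\mathbb F_p[X]$ a *guess* if it has degree less than $rg$ and vanishes on $[g]$. Thus **$\sigma$ satisfies $\psi$ if and only if $\Phi_\sigma$ is a guess**. There are at most $p^{rg}=2^{O(h/\log h)}$ guesses.

**Description of the lock $\mathcal P_{\psi,\Phi}$.** For a guess $\Phi$, each example is generated as follows. All random choices are uniform, independent, and made afresh for that example.

1. Draw the label $y$, a point $\omega\in\mathbb F$, and functions $E_1,\dots,E_r:\{0,1\}^\lambda\times\mathbb F^J\to\{0,1\}^\Lambda$.
2. For each pair $(i,\tau)$, draw a *salt* $s_{i,\tau}\in\{0,1\}^\lambda$. The *name* of the pair is
$$a_{i,\tau}=E_i\Big(s_{i,\tau},\ \big(A_{i,\tau,j}(\omega)\big)_{j\in[J]}\Big).$$
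3. For each pair, draw a pad $e_{i,\tau}\in\{0,1\}^\Lambda$ and store $(e_{i,\tau},\,e_{i,\tau}\oplus a_{i,\tau})$ in the positions $Z_{i,\tau}$.
4. The rest of $z$ is a *table* with one bit for each tuple $(a_1,\dots,a_r)\in(\{0,1\}^\Lambda)^r$. An entry is *accepting* if there are inputs $(s_i,u_i)$ with $E_i(s_i,u_i)=a_i$ for all $i$ and
$$\sum_{j=1}^J\prod_{i=1}^ru_{i,j}=\Phi(\omega).$$
Accepting entries hold $y$. All other entries hold fresh random bits.

The length of $z$ is $m=rK^b\ell+2^{r\Lambda}=2^{O(h/\log h)}$. By direct enumeration, an example of $\mathcal D(\mathcal P_{\psi,\Phi})$ can be generated in time $2^{O(h/\log h)}$. Doing so does not require a satisfying assignment.

**Lemma 5.2 (A satisfying key opens the lock).** *$\mathcal P_{\psi,\Phi}$ is a lock. If $\Phi=\Phi_\sigma$, then $\sigma$ opens it.*

**Lemma 5.3 (Without one, all predictors fail).** *If $\psi$ is unsatisfiable, then for every guess $\Phi$, every $t$-query predictor has accuracy at most $\frac12+\eta+(2+r+rg)/t=\frac12+o(1)$ on $\mathcal D(\mathcal P_{\psi,\Phi})$.*

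Both lemmas are proved in Appendix C.2. Call $\mathcal D(\mathcal P_{\psi,\Phi})$ *open* if the guess $\Phi$ equals $\Phi_\sigma$ for some key $\sigma$. Call it *closed* if $\psi$ is unsatisfiable.

**Lemma 5.4.** *Assume SETH and let $\delta\in(0,1)$. No algorithm with access to random examples and running time $O((K-\delta)^h)$ distinguishes open from closed distributions with probability $\frac23$ for all large $h$.*

*Proof.* Suppose one does. Define $\gamma>0$ by $\log_K(K-\delta)=1-3\gamma$, and fix any $\kappa$. Given a $\kappa$-CNF on $N$ variables, sparsify it with parameter $\gamma$.

Take the least $h$ with $r\lfloor b\log_2K\rfloor\ge N$, so that $h=(1+o(1))N/\log_2K$. For large $N$ we have $Jg\ge hL\ge cN$. After adding unused variables and repeating clauses, each sparse formula $\psi$ therefore has the required shape.

For each $\psi$ and each guess $\Phi$, run the distinguisher $h^2$ times on $\mathcal D(\mathcal P_{\psi,\Phi})$ and take the majority. Accept if some majority says "open". If the input is satisfiable, one of these distributions is open. Otherwise all of them are closed. On an open or closed distribution the majority errs with probability $2^{-\Omega(h^2)}$, so a union bound gives correctness.

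The total time is
$$2^{\gamma N}\cdot2^{o(h)}\cdot(K-\delta)^h=2^{(1-2\gamma+o(1))N}.$$
Since $\gamma$ does not depend on $\kappa$, this contradicts SETH. ∎

*Proof of Theorem 1.* Take the family of open distributions and $n=4^{r\ell}d^{16}$. Part 1 follows from Lemmas 5.2 and 4.3 and Claim 3.3.

Suppose part 2 fails for a learner $A$. Then for all large $h$, on every open distribution, $A$ exceeds accuracy $\frac12+\varepsilon$ with probability more than $\varepsilon$. Consider the following *accuracy test*.

- Run $A$ independently $\lceil5/\varepsilon\rceil$ times.
- Evaluate each predictor on $h$ fresh examples. Enforce the time and query bounds, predicting $0$ if one is exceeded.
- Say "open" if some empirical accuracy exceeds $\frac12+\frac\varepsilon2$.

On an open distribution the test says "open" with probability at least $1-e^{-5}-o(1)$. On a closed one it does so with probability $o(1)$, by Lemma 5.3. Its running time is $O((K-\delta/2)^h)$, which contradicts Lemma 5.4. ∎

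*Proof of Theorem 3.* Suppose such an algorithm exists, and reduce its error to $0.01$ by repetition. Say "open" if it reports the first case. Also say "open" if the accuracy test does so when applied to Top-$(K-1)$ with parameter $\varepsilon/2$. By Claim 3.3, that test takes time $(K-1)^h2^{o(h)}$.

A closed distribution falls under the second case by Lemma 5.3. We then say "open" with probability at most $0.01+o(1)$.

An open distribution has $\mathrm{acc}_K\ge1-\varepsilon$ by Lemma 4.3. If $\mathrm{acc}_{K-1}\le\frac12+\varepsilon$, it falls under the first case. If not, Top-$(K-1)$ exceeds accuracy $\frac12+\frac\varepsilon2$ with probability at least $\varepsilon$, and the accuracy test detects this. Either way we say "open" with probability at least $0.99-o(1)$, contradicting Lemma 5.4. ∎

## 6 Conclusion

Under SETH, the greediness hierarchy is also a time hierarchy. For each $K$ there are learning problems that Top-$K$ solves and on which no exponentially faster learner of trees or tree ensembles can guarantee a constant advantage over guessing. For statistical query learners the same holds unconditionally. The factor $k^h$ in the running time of Top-$k$ is therefore the right one in the worst case.

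Three questions remain. First, can the limit on the features read by the predictor in Theorem 1 be removed under a natural average-case assumption? Second, does Theorem 1 hold with $\operatorname{poly}(h)$ features, against learners that output trees of depth $O(h)$? Third, our signposts use both parities and correlated features. What is the cost of matching Top-$K$ on monotone labels with independent features?

## A Proofs deferred from Section 3

*Proof of Fact 3.2.* Choose $\rho$ so that $-G''$ lies between two positive constants on $[\frac12-2\rho,\frac12+2\rho]$. Write $\bar y=\mathbb E[y]$ and
$$B(q)=G(\bar y)+G'(\bar y)(q-\bar y)-G(q).$$
For $q=\mathbb E[y\mid x_i]$ we have $\mathcal H(i)=\mathbb E[B(q)]$ and $\nu_i=\mathbb E[(q-\bar y)^2]$. It therefore suffices to show that $B(q)=\Theta((q-\bar y)^2)$ on $[0,1]$.

For $|q-\bar y|\le\rho$ this is Taylor's theorem. For other $q$, the function $B$ is bounded above by a constant. It is also convex with its minimum at $\bar y$, so it is at least $\min\{B(\bar y-\rho),B(\bar y+\rho)\}=\Omega(1)$.

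For the last statement, let $P_{cc'}=\Pr[x_i=c,\ y=c']$. Then
$$\nu_i=\sum_{c\in\{0,1\}}\frac{P_{c1}^2}{P_{c0}+P_{c1}}-(P_{01}+P_{11})^2.$$
Each fraction extends continuously by $0$ at the origin, and its partial derivatives lie in $[-1,1]$. ∎

## B Proofs deferred from Section 4

### B.1 Proof of Lemma 4.2

Suppose the node queries $u\le r\ell+1$ data edges.

**Component weights.** In the main component the node has probability $2^{-u}$. Indeed, its data edges carry distinct bits of $(z_\sigma,w)$ for some key $\sigma$.

In the signpost of a vertex $v'$, the node has probability $2^{-u-c}$, where $c\in\{0,1,2\}$ is the number of queried switches incident to $v'$.

The total probability therefore lies in $[(1-\eta)2^{-u},\,2^{-u}]$. This proves the first two assertions. It also shows that every signpost has conditional weight at most $2\mu$.

From now on, condition on the node and suppose its walk stops at a vertex $v$ other than the end. There are three kinds of signposts.

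- A *past* signpost belongs to an earlier vertex of the walk. Both $\alpha$ and $\beta$ are fixed.
- The *current* signpost belongs to $v$. Here $\alpha$ is fixed and $\beta$ is uniform. Its conditional weight $\pi$ is at least $\mu/2$, because $c\le1$.
- An *untouched* signpost belongs to a vertex off the walk. Here $\alpha$ and $\beta$ are independent and uniform, so the label is uniform and independent of each individual feature.

In the main component the mask has not been queried, so the label $y\oplus w$ is uniform and independent of $z$. It is also independent of $w$, since the lock property makes $y$ uniform. Thus the label is independent of each individual feature here too.

**The mean label.** Let $Y$ be the label minus $\frac12$. Only past signposts contribute to $\mathbb E[Y]$, and there are at most $h$ of them. Hence $|\mathbb E[Y]|\le h\cdot2\mu\cdot\frac12=h\mu$, which is item 1.

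**Data features.** By $(*)$, the edges of a bundle agree in every component. A feature in a queried bundle is therefore constant, and has $\nu_i=0$.

Let $x_i$ be any other data feature. By $(*)$, it is not incident to a past vertex and does not enter $v$. So it is uniform in every signpost. It is uniform in the main component by the lock property and the independence of $w$. Hence
$$\operatorname{Cov}(x_i,Y)=\mathbb E[(x_i-\tfrac12)Y].$$
In every component $x_i$ is independent of the label, with one exception: the current signpost, when $i$ leaves $v$. If $i$ leaves $v$, the covariance is therefore $\pm\pi/4$, and $\nu_i=\pi^2/4\ge\mu^2/16$. Otherwise $\nu_i=0$.

**Switches.** A switch $x_i$ can equal $1$ only in the signposts of its two endpoints. In a past signpost it equals $0$, since by $(*)$ it shares its value with a queried switch. The same holds in the current signpost if $i$ enters $v$. In the remaining endpoint cases it is uniform. Thus $q:=\mathbb E[x_i]\le2\mu$. Untouched signposts contribute nothing to $\mathbb E[x_iY]$.

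If $i$ leaves $v$, then $\mathbb E[x_iY]=\pm\pi/4$. For large $h$ this gives
$$|\operatorname{Cov}(x_i,Y)|\ge\mu/8-2h\mu^2\ge\mu/16.$$
Since $\operatorname{Var}(x_i)\le\frac14$, we get $\nu_i\ge\mu^2/64$.

If $i$ does not leave $v$, then $\mathbb E[x_iY]=0$. Using $h\le d$ and $\mu=d^{-3}$,
$$\nu_i=\frac{q\,\mathbb E[Y]^2}{1-q}\le4h^2\mu^3\le\frac{4\mu^2}{d}.$$
This proves items 2 and 3. ∎

### B.2 Proof of Lemma 4.3

**The sample is representative.** There are at most $(2d+3)^{h+1}$ conjunctions of at most $h+1$ literals on the features and the label. Let $\theta=2^{-r\ell}d^{-7}$. By Hoeffding's inequality, all their empirical probabilities are within $\theta$ of the true ones, except with probability at most
$$2(2d+3)^{h+1}e^{-2n\theta^2}\le2(2d+3)^{h+1}e^{-2d^2}\le2^{-h}.$$
Assume they are. An on-route node has depth at most $h-1$ and probability at least $2^{-r\ell-2}$. At every such node, the empirical joint law of any one feature and the label is therefore accurate to within $O(d^{-7})=O(\mu^2/d)$.

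**The candidates follow the graph.** Consider an on-route node whose walk stops at a vertex $v$ other than the end. By Lemma 4.2 and the Lipschitz bound in Fact 3.2, the empirical $\nu_i$ is at least $\mu^2/128$ for the edges leaving $v$. It is $O(\mu^2/d)$ for all other features.

The empirical mean label is $\frac12+o(1)$, so the node is not pure and the score comparison in Fact 3.2 applies. For large $h$, the $K$ candidates are thus exactly the edges leaving $v$.

**No tree in the search space overfits.** Let $T$ be a tree that Top-$K$ can build. By the previous step, every example whose switches are all $0$ stays on route in $T$ down to depth $h-1$. Every complete walk has $r\ell+1$ data edges. So $T$ has $2^{r\ell+1}$ on-route nodes at depth $h-1$. Together they have true probability at least $1-\eta$, and empirical probability at least $1-\eta-2d^{-7}$.

The event that an example reaches one of these nodes and is classified correctly is a disjoint union of at most $2^{r\ell+2}$ of our conjunctions. Its true and empirical probabilities differ by at most $4d^{-7}$. Hence the training and test accuracies of $T$ differ by $O(d^{-2})$.

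**Some tree in the search space is accurate.** Let $\sigma$ open $\mathcal P$. Fix a complete walk through leaf $\sigma_i$ of each stage $i$. Consider a tree that follows this walk at its on-route nodes, and queries the top-scoring feature at those of depth $h-1$. Off route it uses any candidates. Its leaves carry majority labels. This tree lies in the search space.

An on-route node of depth $h-1$ fixes $z_\sigma$ and $w$. Since $\sigma$ opens the lock, some feature determines the label on the main component at this node. That component has conditional weight at least $1-\eta$. Splitting on this feature therefore has empirical error at most $2d^{-2}$ at the node. By symmetry and concavity of $G$, the split leaves weighted impurity at most $G(2d^{-2})$.

The top-scoring feature leaves no more impurity than that. Since $G(q)\ge2\min\{q,1-q\}$, its empirical error at the node is at most $G(2d^{-2})/2$. This is $o(1)$ by continuity of $G$.

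The tree thus has training accuracy $1-o(1)$. The output of Top-$K$ has at least this training accuracy, so by the previous step its test accuracy is $1-o(1)$. ∎

## C Proofs deferred from Section 5

### C.1 Proof deferred from Section 5.1

*Proof of Lemma 5.1.* Let $\mathcal P_0$ be the uniform distribution on pairs $(z,y)$. The density of $\mathcal P_\sigma$ with respect to $\mathcal P_0$ is $1+\chi_\sigma$, where
$$\chi_\sigma=(-1)^{y+z_0+\sum_iz_{i,\sigma_i}}.$$
These functions are orthonormal and have mean zero under uniform $(z,y,w)$.

Fix a query $\phi$. Let $a_0$ and $a_\sigma$ be its means under $\mathcal D(\mathcal P_0)$ and $\mathcal D(\mathcal P_\sigma)$, and let $\Delta_\sigma=a_\sigma-a_0$. Write $\tilde\phi(z,y,w)=\phi(\mathrm{enc}(z,w),\,y\oplus w)$. The signposts are the same in both distributions, so $\Delta_\sigma=(1-\eta)\mathbb E[\tilde\phi\chi_\sigma]$. By Bessel's inequality and the law of total variance,
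$$\sum_\sigma\Delta_\sigma^2\le(1-\eta)^2\operatorname{Var}(\tilde\phi)\le\operatorname{Var}_{\mathcal D(\mathcal P_0)}(\phi)\le a_0(1-a_0).\tag{1}$$

Let the oracle for $\sigma$ answer $a_0$ whenever that is valid, and $a_\sigma$ otherwise. If $a_0$ is invalid for a query of cost $M$, then $|\Delta_\sigma|>1/M$ and $M\Delta_\sigma^2>a_\sigma(1-a_\sigma)$. Therefore
$$a_0(1-a_0)\le a_\sigma(1-a_\sigma)+|\Delta_\sigma|<2M\Delta_\sigma^2.$$
By (1), this happens for at most $2M$ keys.

Fix the learner's coins, and run it with every query answered by its mean $a_0$. Let $f$ be the output. For all but at most $2B$ keys, this is also the true run.

Apply (1) to the indicator that $f$ is correct, for which $a_0\le\frac12+\eta\le\frac12+\frac\varepsilon2$. Accuracy above $\frac12+\varepsilon$ requires $\Delta_\sigma>\varepsilon/2$, and this holds for at most $\varepsilon^{-2}$ keys. There are $K^{rb}$ keys in total. Averaging over the coins completes the proof. ∎

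### C.2 Proofs deferred from Section 5.2

*Proof of Lemma 5.2.* Fix a key $\sigma$. Its $r$ names come from evaluating $r$ independent random functions once each. They are therefore uniform, mutually independent, and independent of $y$. With the pads, this makes $z_\sigma$ uniform and independent of $y$.

A single bit of any other set $Z_{i,\tau}$ is uniform given $z_\sigma$, because of its own pad.

For a table entry, condition on $\omega$, the functions, the salts, and the pads. This fixes $z_\sigma$ and determines whether the entry is accepting. The entry is then either $y$ or a fresh bit, and both are still uniform. Hence $\mathcal P_{\psi,\Phi}$ is a lock.

The string $z_\sigma$ determines the index $(a_{1,\sigma_1},\dots,a_{r,\sigma_r})$. If $\Phi=\Phi_\sigma$, the entry at that index is always accepting, so it equals $y$. ∎

*Proof of Lemma 5.3.* The signposts contribute at most $\eta$ to the accuracy. On the main component, fix the mask, the pads, and the predictor's coins. The predictor can then be simulated by a deterministic procedure that tries to guess $y$ using at most $t$ distinct requests. Each request asks for an entire name $a_{i,\tau}$ or for one table entry. We bound the advantage of any such procedure.

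**Removing the label.** Consider a modified experiment in which every table entry holds its fresh bit, even if it is accepting. There the procedure's output is independent of $y$. Run both experiments on the same randomness. They agree unless the modified run reads an accepting entry. The advantage is therefore at most the probability of that event in the modified experiment.

**Drawing the transcript first.** In the modified experiment, sample the functions $E_i$ lazily. As long as the requested pairs within each block have distinct salts, each requested name comes from a new input and is a fresh uniform string. We can therefore generate the experiment in the following order.

1. Produce the entire transcript by answering every request uniformly at random.
2. Independently draw $\omega$ and all salts. Declare failure if two requested pairs in one block have the same salt.
3. Otherwise, define each $E_i$ on the inputs of the requested pairs according to the transcript. Draw all its other values independently and uniformly.

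Outside the failure event, this has the same law as the modified experiment. Consider three bad events.

- **(a)** Step 2 fails. This has probability at most $t^22^{-\lambda}$.
- **(b)** Two requested names in one block coincide. This has probability at most $t^22^{-\Lambda}\le t^22^{-\lambda}$.
- **(c)** For some entry $(a_1,\dots,a_r)$ that is read and some $i$, the string $a_i$ equals one of the other values of $E_i$ drawn in step 3. Each $E_i$ has at most $2^{\Lambda-\lambda}$ inputs, so this has probability at most $tr2^{-\lambda}$.

Suppose none of these occurs, and an entry that is read is accepting. Then each of its coordinates $a_i$ has exactly one preimage under $E_i$, namely the input of a requested pair $(i,\sigma_i)$. It does not matter whether that pair was requested before or after the entry was read. The key $\sigma$ is determined by the transcript and the entry, and acceptance means that
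$$\Phi_\sigma(\omega)=\Phi(\omega).$$

The transcript determines at most $t$ such keys, and it is independent of $\omega$. Since $\psi$ is unsatisfiable, no $\Phi_\sigma$ is a guess. Each $\Phi_\sigma-\Phi$ is therefore a nonzero polynomial of degree less than $rg$. The probability that one of these polynomials vanishes at $\omega$ is at most $trg/|\mathbb F|\le trg2^{-\lambda}$.

Adding the four bounds and using $2^\lambda\ge t^3$, the advantage is at most
$$\frac{2t^2+tr+trg}{2^\lambda}\le\frac{2+r+rg}{t}.\qquad∎$$
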